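# Incentive Compatible Sequential Fair Allocation with Bounded Demand Densities Needs Θ(n^{2/3}) Allocation Levels in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how finely a planner must divide a resource that is rationed sequentially among $n$ agents with private demands. Salamat, Sinclair, and Iravani (2026) approximate the optimal deterministic incentive-compatible (IC) mechanism for a recursive max-min fill-rate objective on a grid of mesh $\epsilon$. They bound the additive loss by $\sqrt\epsilon$ times a factor exponential in $n$. For any fixed overage penalty and any fixed, sufficiently large bound on the demand densities, we show that the worst-case loss is $\Theta(\min\{1,n^{2/3}\epsilon\})$ once $n\epsilon$ exceeds a constant multiple of $\ln n$. The lower bound applies to every set of equally many allocation levels, even one tailored to the instance. With truthful agents, in contrast, the number of levels needed for a given accuracy does not grow with $n$. For fixed $n\ge2$ and density bound $\bar f$, we also show that the worst-case loss over instances and budgets is asymptotic to $(n-1)\bar f\epsilon\ln\cdots\ln(1/\epsilon)$ as $\epsilon\to0$, with $n$ logarithms.

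*Key words:* sequential fair allocation; incentive compatibility; discretization; lower bounds

## 1. Introduction

Food banks and relief agencies often ration supplies in standard package sizes, on the basis of needs that they cannot verify. When needs are reported truthfully, standardization is cheap. The planner rounds each shipment up and pays for this by trimming all shipments slightly. When agents are strategic, trimming can backfire. If a small package shrinks, some agents switch to a large one, and total consumption can rise.

Salamat, Sinclair, and Iravani (2026), hereafter SSI, model this kind of strategic rationing. They compute the best IC mechanism whose allocations are multiples of $\epsilon$. Their Theorem 3 bounds its loss by $\sqrt\epsilon$ times a factor growing like $(2+\bar fB)^{n/2}$, where $B$ is the budget and $\bar f$ bounds the demand densities. That bound certifies a given accuracy only with exponentially many levels, and no lower bound accompanies it. This leads to our question:

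*How many allocation levels does a near-optimal incentive-compatible mechanism need?*

### 1.1. Main Contributions

We work in the model of SSI, with deterministic mechanisms, independent demands with bounded densities, and allocations in $[0,1]$.

- **A lower bound for every set of levels.** For every overage penalty and a large enough density bound, we construct an instance and a budget at which every set of $M$ levels loses $\Omega(\min\{1,n^{2/3}/M\})$. This holds for large $n$ and for $M$ up to a constant multiple of $n/\ln n$ (Theorem 1).
- **A matching guarantee for the uniform grid.** The grid always loses $O(n^{2/3}\epsilon+n^{-1/3}\ln n)$, whatever the penalties and the budget (Theorem 2). The main step shows that one unit of budget is never worth more than $O(n^{-1/3})$ (Proposition 1).
- **The exact rate for a fixed horizon.** The loss is also $O(n\epsilon\ln(e/\epsilon))$. For fixed $n\ge2$ we find its worst-case asymptotics, including the leading constant (Theorem 3).

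Thus, for a fixed penalty and a fixed large density bound, the worst-case loss vanishes as $\epsilon\to0$ exactly when $n^{2/3}\epsilon\to0$ (Corollary 2). We do not determine its order when $n$ grows but $n\epsilon=o(\ln n)$.

### 1.2. Related Work

The closest work is SSI, from which we take the model and the characterization of IC rules. We know of no later improvement of their error bound.

*Sequential fair allocation with truthful agents.* Fill-rate objectives for sequential rationing are studied by Lien et al. (2014), Manshadi et al. (2023), and Gao et al. (2026). The last paper shows that, for a fixed route, the value is concave in the budget. Concavity makes discretization harmless (Remark 1). Our example shows how badly it can fail under incentive constraints.

*Discretization and coarse mechanisms.* Bertsekas (1975) and Chow and Tsitsiklis (1989) analyze discretized dynamic programs under Lipschitz conditions. Here, moving an allocation level slightly can change an agent's choice discontinuously. Hart and Nisan (2019) study the number of options offered to one buyer. Jin and Li (2026) limit the number of prices used across all buyers, which is closer to our restriction. In their large markets, a number of prices independent of the number of customer groups suffices.

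*Regularity by coupling.* Proposition 1 couples two copies of the budget process and compares their values with a concave function of their distance. This method goes back to Lindvall and Rogers (1986) and Ishii and Lions (1990), and Luiro and Parviainen (2018) develop it for dynamic programming equations. It relies on noise, which our planner can remove by pooling agents. We add an argument showing that a rule with little noise can be changed to save budget cheaply.

## 2. Preliminaries

*Model primitives.* A planner with budget $B$ serves agents $1,\dots,n$ in order. The private demands $d_i\in[0,1]$ are independent, with known densities bounded by $\bar f\ge1$. Each allocation lies in $[0,1]$. Agent $i$ has a known overage penalty $\alpha_i>0$ and utility
$$u(x,d)=\min\{x,d\}-\alpha_i(x-d)^+.$$
The fill rate is $\beta(x,d)=\min\{x/d,1\}$. An *instance* specifies the distributions and the penalties. At stage $i$, we always write $k=n+1-i$ for the number of agents still to be served.

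*Menus and incentive compatibility.* A *menu* is a nonempty closed set $X\subseteq[0,1]$. Its *rule* $x(\cdot)$ assigns to each $d\ge0$ the smallest maximizer of $u(\cdot,d)$ over $X$. By Theorem 1 of SSI, a deterministic rule is IC if and only if it selects a utility maximizer from some menu, and ties have probability zero. Type $d$ strictly prefers $z$ to $y<z$ exactly when
$$d>\tau(y,z):=(1-a)y+az,\qquad a:=\frac{\alpha_i}{1+\alpha_i}.\tag{1}$$
Rules are nondecreasing. Deleting points from a menu does not affect a type whose choice remains available.

*Planner's objective.* Let $V_{n+1}(b)=\mathbf 1\{b\ge0\}$ and $V_i=\mathcal T_iV_{i+1}$, where for all real $b$
$$(\mathcal T_iW)(b)=\sup_X\ \mathbb E\min\{\beta(x(d_i),d_i),\,W(b-x(d_i))\}.\tag{2}$$
We call the minimum in (2) the *payoff* of type $d_i$. Each $V_i$ is nondecreasing and vanishes for $b<0$. Menu points above $b$ give payoff zero and can be deleted, so for $b\ge0$ these are the value functions of SSI.

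*Restricted allocation levels.* For a nonempty finite $A\subset[0,1]$, define $V_i^A$ by the same recursion with $X\subseteq A$. Write $V_i^\epsilon$ when $A=\epsilon\mathbb Z\cap[0,1]$, where $\epsilon\in(0,1]$, and put $\eta=\bar f\epsilon$. Given $\alpha$ and $\bar f$, let
$$\mathcal E(n,\epsilon)=\sup\,[V_1(B)-V_1^\epsilon(B)].$$
The supremum is over budgets $B\in\epsilon\mathbb N$ and $n$-agent instances with common penalty $\alpha$ and densities at most $\bar f$.

SSI also require continuous positive densities. Changing each distribution by $\delta$ in total variation changes every value by at most $n\delta$. Our examples can therefore be smoothed to meet this requirement without raising the density bound.

*Three estimates.* Let $d$ have density at most $\bar f$, and let $t,w>0$. Let $g$ be monotone with values in an interval of length $R$, and let $x\ge0$ be any random variable. Then
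$$\mathbb E|g(d+t)-g(d)|\le\bar ftR,\tag{3}$$
$$\mathbb E\min\{w,x/d\}\le2\sqrt{\bar fw\,\mathbb Ex},\tag{4}$$
$$\mathbb E\min\{w,t/d\}\le\bar ft\left(1+\ln^+\frac{w}{\bar ft}\right).\tag{5}$$
For (3), bound the density by $\bar f$ and telescope the integral. For (4), the left side is at most $w\bar fz+\mathbb Ex/z$ for every $z>0$. For (5), integrate $\Pr(t/d>s)\le\min\{1,\bar ft/s\}$ over $s\in[0,w]$. Equality holds in (5) if $d$ is uniform on $[0,1/\bar f]$ and $\bar ft\le w$.

## 3. A Lower Bound for Every Set of Allocation Levels

Our first result shows that order $n^{2/3}$ levels can be necessary, however they are placed.

**Theorem 1.** *For every $\alpha>0$ there are constants $f_0,c,n_0>0$ such that each $n\ge n_0$ admits an $n$-agent instance, with common penalty $\alpha$ and densities at most $f_0$, that has the following property. For every integer $1\le M\le cn/\ln n$ and every $\epsilon\in(0,1]$, some budget $B\in\epsilon\mathbb N$ satisfies*
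$$V_1(B)-\sup_{|A|\le M}V_1^A(B)\ \ge\ c\min\{1,n^{2/3}/M\}.$$

Here $\epsilon$ serves only to place the budget on a grid. In this section, constants depend only on $\alpha$, and $n$ is large.

*The instance.* Put $h(v)=\tau(v,1)$ and $\theta(v)=v/h(v)$. The function $\theta$ is strictly increasing, and $\theta^*:=\theta(1/2)=1/(1+a)>1/2$. Fix
$$\tfrac12<v_-<v_+<\theta_0<\theta^*.$$
Then choose $\kappa,\gamma\in(0,1)$ so small that, with $\ell=h(1/2)-\kappa$,
$$\kappa\le\frac{a(1-a)(1-v_+)}{64},\qquad\frac{v_+}{1-\kappa}<\theta_0,\qquad\frac{1/2+\gamma}{(1-\gamma)\ell}\le\theta(v_-).\tag{6}$$
This is possible because the last fraction tends to $\theta^*$ as $\kappa,\gamma\to0$.

Let $p=n^{-1/3}\le\kappa$ and $m=\lfloor\gamma n\rfloor$. Set $v_i=v_-+(v_+-v_-)i/m$ for $i\le m$, and $v_i=1/2$ for $i>m$. The demand of agent $i$ is:

- *ordinary*, uniform on $[h(v_i)-\kappa,h(v_i)]$, with probability $1-p$;
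- *large*, uniform on $[1-\kappa,1]$, with probability $p$.

The densities are at most $f_0=1/\kappa$, and all demands are at least $\ell>1/2$.

The *reference menu* $\{v_i,1\}$ gives $v_i$ to ordinary types and $1$ to large types. Its rule $x_i^*$ has mean $\mu_i=v_i+p(1-v_i)$, variance at most $p$, and fill rates at least $\theta(v_i)\ge\theta^*$. The proof of Theorem 1 rests on the next lemma. It says that a menu which separates types and misses $v_i$ consumes more than the reference menu.

**Lemma 1.** *Let $X$ be a finite menu whose rule $x$ is not almost surely constant for agent $i$. Then $\xi=x(d_i)-x_i^*(d_i)$ satisfies*
$$\mathbb Ee^{-\xi}\le1-\operatorname{dist}(v_i,X)/10.$$

*Proof.* Write $v=v_i$, $h=h(v)$, and $g=h-v=a(1-v)$. Then $64\kappa\le(1-a)g\le1-h$. Let $y$ be the lowest level chosen with positive probability, let $z$ be the next point of $X$, and let $\tau=\tau(y,z)$. Since $y$ is chosen with positive probability, $\tau>h-\kappa$. We claim that
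$$\mathbb E\xi^+\ge\tfrac12|y-v|\qquad\text{and}\qquad\mathbb E\xi^-\le\tfrac14\mathbb E\xi^+.\tag{7}$$

If $y\ge v+g/4$, then $\mathbb E\xi^+\ge(y-v)/2\ge g/8$ and $\mathbb E\xi^-\le p\le g/64$. This gives (7).

Suppose instead that $y<v+g/4$. Then $\tau\le h+(1-a)g/4<1-\kappa$, so large types receive at least $z$. Put $t=(h-\tau)^+<\kappa$. A fraction $t/\kappa$ of the ordinary types receive at least $z>h-\kappa\ge v+g/2$. The others receive $y$. Hence
$$\mathbb E\xi^+\ge\frac12\left[(y-v)^++\frac{tg}{4\kappa}\right]\ge\frac12\left[(y-v)^++\frac{16t}{1-a}\right].$$
The identity $h-\tau=(1-a)(v-y)+a(1-z)$ gives
$$(v-y)^+\le\frac t{1-a},\qquad a(1-z)\le t+(y-v)^+.$$
The first part of (7) follows. Since $p\le a/8$, we also get
$$\mathbb E\xi^-\le(v-y)^++p(1-z)\le\frac18\left[(y-v)^++\frac{16t}{1-a}\right],$$
which proves the second part.

Finally, $|\xi|\le1$, so convexity gives $e^{-\xi}\le1-(1-1/e)\xi^++(e-1)\xi^-$. By (7), $\mathbb Ee^{-\xi}\le1-\mathbb E\xi^+/5\le1-|y-v|/10$. ∎

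*Proof of Theorem 1.* Let $R_i=\sum_{j\ge i}\mu_j$ and $G(b)=\sup_{|A|\le M}V_1^A(b)$.

*Step 1: The value is high slightly above $R_1$.* Using the reference menus, backward induction gives $V_i(b)\ge\theta^*\Pr(\sum_{j\ge i}x_j^*\le b)$. The sum has variance at most $np=n^{2/3}$. By Chebyshev's inequality, for any $K>0$,
$$V_1(b)\ge\theta^*(1-K^{-2})\qquad\text{for }b\ge R_1+Kn^{1/3}.\tag{8}$$

*Step 2: The value is low slightly below $R_1$.* We show by backward induction that, for every finite $A$,
$$V_i^A(b)\le\theta_0+\exp\{p(b-R_i)+2kp^3\}.$$
This holds for $i=n+1$. At stage $i$, put $Z=\exp\{p(b-R_i)+2(k-1)p^3\}$. A type receiving $x$ has payoff at most $\theta_0+Ze^{p(\mu_i-x)}$. There are three cases.

- If $x$ is almost surely a constant at least $\mu_i$, the bound is immediate.
- If $x$ is almost surely a constant below $\mu_i$, large types have fill rate at most $(v_++p)/(1-\kappa)\le\theta_0$. The expected payoff is at most $\theta_0+(1-p)e^pZ\le\theta_0+Z$.
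- Otherwise, Lemma 1 and Jensen's inequality give $\mathbb Ee^{-2p\xi}\le1$. Also $\mathbb Ee^{2p(\mu_i-x_i^*)}\le1+4p^3$, because $e^s\le1+s+s^2$ for $|s|\le1$. The Cauchy–Schwarz inequality yields $\mathbb Ee^{p(\mu_i-x)}\le e^{2p^3}$.

This completes the induction. Since $np^3=1$,
$$G(b)\le\theta_0+e^{2-K}\qquad\text{for }b\le R_1-Kn^{1/3}.\tag{9}$$
Fix $K$ so that $c_1:=\theta^*(1-K^{-2})-\theta_0-e^{2-K}>0$.

*Step 3: Any $M$ levels waste budget.* Let
$$\Delta=\min\left\{n^{-2/3},\frac{v_+-v_-}{8M}\right\},\qquad\bar B=(1/2+\gamma)n.$$
For small $c$ and large $n$, we have $M\le m/4$ and $m\Delta\ge40\ln n$.

Fix $A$ with $|A|\le M$. Call agent $i$ *mismatched* if $i\le m$ and $\operatorname{dist}(v_i,A)\ge\Delta$. Let $N_i$ count the mismatched agents among $i,\dots,n$. Each level is within $\Delta$ of at most $1+2\Delta m/(v_+-v_-)$ of the points $v_1,\dots,v_m$. Hence $N_1\ge m/2$.

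All demands are at least $\ell$, so induction gives $V_i^A(b)\le b^+/(k\ell)$ for $i\le n$. The inductive step uses $\min\{x,(b-x)/(k-1)\}\le b/k$. By (6),
$$V_{i+1}^A(b)\le\theta(v_-)\qquad\text{for }i\le m,\ b\le\bar B.\tag{10}$$

We claim that, for all $b\le\bar B$ and all real $s$,
$$V_i(b-s)\ge V_i^A(b)-2\Delta-\exp\{s-N_i\Delta/10\}.\tag{11}$$
For $i=n+1$, this follows from monotonicity if $s\le0$ and is trivial if $s>0$.

At stage $i$, take a menu $X\subseteq A$ with rule $x$, and let $\psi=\min\{\beta(x,d_i),V_{i+1}^A(b-x)\}$. Suppose that another menu has a rule $x'$ with $\beta(x',d_i)\ge\psi-2\Delta$ almost surely. Applying the induction hypothesis to the pair $(b-x,\,s+x'-x)$ gives
$$V_i(b-s)\ge\mathbb E\psi-2\Delta-\exp\{s-N_{i+1}\Delta/10\}\,\mathbb Ee^{x'-x}.$$
If $i$ is not mismatched, take $x'=x$. If $i$ is mismatched, it suffices to have $\mathbb Ee^{x'-x}\le e^{-\Delta/10}$.

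- If $x$ is not almost surely constant, take $x'=x_i^*$. Its fill rates are at least $\psi$ by (10), and Lemma 1 gives the moment bound.
- If $x$ is almost surely a constant $y\ge\Delta$, offer $\{y-\Delta\}$. Fill rates fall by at most $2\Delta$.
- If $x$ is almost surely a constant below $\Delta$, then $\mathbb E\psi\le2\Delta$ and there is nothing to prove.

This proves (11). Choose $S\in\epsilon\mathbb N$ with $m\Delta/80\le S\le m\Delta/40$. Since $e^{-m\Delta/40}\le1/n\le\Delta$, we obtain
$$V_1(b-S)\ge G(b)-3\Delta\qquad\text{for }b\le\bar B.\tag{12}$$

*Step 4: Wasted budget becomes lost value.* Let $b_0$ be the least multiple of $\epsilon$ that is at least $R_1+Kn^{1/3}$. Put $b_j=b_0-jS$, and let $N$ be the first index with $b_N\le R_1-Kn^{1/3}$. We have $S\le n^{1/3}$ and $n/2\le R_1\le(1+\gamma)n/2+np$. Thus $b_0,\dots,b_N$ lie in $(0,\bar B]$, and $(N+1)S\le(2K+3)n^{1/3}$.

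By (8), (9), and (12),
$$c_1\le V_1(b_0)-G(b_N)\le\sum_{j=0}^N[V_1(b_j)-G(b_j)]+3N\Delta.$$
Some term of the sum is therefore at least
$$\frac{c_1m\Delta}{80(2K+3)n^{1/3}}-3\Delta=\Omega(n^{2/3}\Delta).$$
Decreasing $c$ if necessary gives the theorem. ∎

The construction explains the exponent. Total consumption fluctuates by about $\sqrt{np}$. The planner can also withhold the large package from about $1/p$ agents before a large demand is likely to suffer. The value thus changes by a constant across a budget window of width $\sqrt{np}+1/p$. This width is smallest, of order $n^{1/3}$, when $p$ is of order $n^{-1/3}$. A set of $M$ levels wastes order $n/M$ units, which fills the window when $M$ is of order $n^{2/3}$.

## 4. A Matching Guarantee for the Uniform Grid

We now show that no instance has a window of smaller order, and deduce a bound for the grid.

**Theorem 2.** *There is a constant $C$, depending only on $\bar f$, such that for every instance with $n\ge2$ agents and densities at most $\bar f$, every $\epsilon\in(0,1]$, and every budget $B$,*
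$$V_1(B)-V_1^\epsilon(B)\le C\left(n^{2/3}\epsilon+n^{-1/3}\ln n\right).$$

The main ingredient bounds the value of additional budget.

**Proposition 1.** *For every instance with densities at most $\bar f$, all real $b$, and all $s\ge0$,*
$$V_1(b)-V_1(b-s)\le600\,\bar f^{4/3}(s+2)\,n^{-1/3}.$$

We prove the proposition through two lemmas. The first controls how agents react when a menu is lowered.

**Lemma 2.** *Let $X$ be a menu with rule $x$. Let $\pi:X\to[0,1]$ be nondecreasing, with closed image and $y-t\le\pi(y)\le y$. The rule $x'$ of $\pi(X)$ satisfies*
$$\pi(x(d))\le x'(d)\le\pi(x(d+t)).$$

*Proof.* Write $x'(d)=\pi(z)$ with $z\in X$. If $\pi(z)<\pi(y)$ for $y=x(d)$, then $z<y$ and $d>\tau(z,y)\ge\tau(\pi(z),\pi(y))$. If $\pi(z)>\pi(y)$ for $y=x(d+t)$, then $z>y$ and $d\le\tau(y,z)-t\le\tau(\pi(y),\pi(z))$. In either case, (1) contradicts the choice of $\pi(z)$. ∎

For $L\ge2$, define $\Phi_L(s)=2(1-e^{-(s+2)/L})$ on $[-2,\infty)$. Call a nondecreasing $W:\mathbb R\to[0,1]$ *$L$-flat* if $W(b)-W(b-s)\le\Phi_L(s)$ for all $b$ and all $s\ge-2$. This condition is automatic for $s\le0$. The second lemma shows that every agent makes the value function flatter.

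**Lemma 3.** *Let $c_0=2^{-26}\bar f^{-4}$ and $\lambda=c_0/L^3$. If $W$ is $L$-flat, then for all $b$ and all $s\ge0$,*
$$(\mathcal T_iW)(b)-(\mathcal T_iW)(b-s)\le(1-\lambda)\Phi_L(s).$$

*Proof.* Write $\Phi=\Phi_L$ and $\varphi=\Phi(s)$. Since $\lambda\le1/3$, we may assume $\varphi<3/2$. The formula for $\Phi$ and its concavity give
$$\varphi\ge\frac2L,\qquad\Phi'(s)=\frac{2-\varphi}L\ge\frac1{2L},\qquad\Phi(s-1)\ge\frac\varphi2,\qquad\Phi(s+1)\le\frac{3\varphi}2.$$
Take a menu $X$ whose rule $x$ has mean $\mu$, variance $\sigma^2$, and expected payoff $J$ at budget $b$. Suppose, for a contradiction, that
$$D:=J-(\mathcal T_iW)(b-s)>(1-\lambda)\varphi.$$

*Step 1: The allocation has small variance.* Offer the same menu at budget $b-s$. Let $H$ be the event $\beta(x,d)>W(b-s-x)$, and let $q=1-\Pr(H)$. Outside $H$, the smaller budget does not reduce the payoff. Thus $q<1$ and
$$D\le(1-q)\,\mathbb E[W(b-x)-W(b-s-x)\mid H].$$
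Let $y,y'$ be independent, each with the law of $x$ given $H$, and let $\sigma_H^2$ be their variance. The conditional expectation equals $\mathbb E[W(b-y)-W(b-s-y')]$. By flatness and symmetry, this is at most
$$\mathbb E\Phi(s+y'-y)=2-(2-\varphi)\,\mathbb E\cosh\frac{y'-y}L\le\varphi-\frac{\sigma_H^2}{2L^2}.$$
Hence $q\varphi+(1-q)\sigma_H^2/(2L^2)<\lambda\varphi$. In particular, $q<1/3$. Since $2L^2\varphi\ge1$,
$$\sigma^2\le q+(1-q)\sigma_H^2\le2L^2\lambda\varphi=\frac{2c_0\varphi}L\le c_0\varphi^2.\tag{13}$$

*Step 2: The mean allocation is not small.* Let $w=W(b)$, so that $w\ge J>2\varphi/3$. On $H$, the payoff is at least $W(b-s-1)\ge w-3\varphi/2$. Therefore
$$w\le\tfrac32J+\tfrac32\varphi\le4J.$$
By (4), $J\le2\sqrt{\bar fw\mu}$. Together with (13), this gives
$$w\le64\bar f\mu,\qquad\varphi\le96\bar f\mu,\qquad\sigma\le\frac\mu{32\bar f}.\tag{14}$$

*Step 3: Narrowing the menu costs little.* Put $\rho=\sqrt\mu/(16\bar f)$ and $X_1=X\cap[\mu-\rho,\mu+\rho]$. By Chebyshev's inequality, $|x-\mu|\le\mu/(16\bar f)\le\rho$ with probability at least $3/4$. So $X_1$ is nonempty, and its rule $x_1$ has $\mathbb Ex_1\ge\mu/2$.

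Let $\psi\le w$ be the payoff under $x_1$ at budget $b$. Since $x_1=x$ whenever $x\in X_1$, (13) and (14) give
$$J-\mathbb E\psi\le\frac{w\sigma^2}{\rho^2}\le\frac{2^{15}c_0\bar f^3\varphi}L=\frac{2^{-11}\varphi}{\bar fL}.\tag{15}$$

*Step 4: Shrinking the narrow menu saves budget.* Let $t=\varphi/(2w)\le3/4$, and let $x_2$ be the rule of $(1-t)X_1$. Each point moves down by at most $t(\mu+\rho)\le2t\sqrt\mu$. By Lemma 2 and (3),
$$\mathbb Ex_2\le(1-t)\mathbb Ex_1+\bar f\cdot2t\sqrt\mu\cdot2\rho=(1-t)\mathbb Ex_1+\frac{t\mu}4.$$
Hence $\mathbb E(x_1-x_2)\ge t\mu/4\ge2^{-9}\varphi/\bar f$.

Offer this menu at budget $b-s$. By Lemma 2, its fill rate is at least
$$(1-t)\psi\ge\psi-\varphi/2\ge\psi-\Phi(s+x_2-x_1).$$
By flatness, $W(b-s-x_2)$ is also at least $\psi-\Phi(s+x_2-x_1)$. Concavity of $\Phi$ now gives
$$\mathbb E\psi-(\mathcal T_iW)(b-s)\le\varphi-\Phi'(s)\,\mathbb E(x_1-x_2)\le\varphi-\frac{2^{-10}\varphi}{\bar fL}.$$
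Adding (15) yields $D\le(1-2^{-11}/(\bar fL))\varphi\le(1-\lambda)\varphi$, a contradiction. ∎

*Proof of Proposition 1.* The function $V_{n+1}$ is $2$-flat, because $\Phi_2(0)>1$. By concavity, $(1-\lambda)\Phi_L\le\Phi_{L/(1-\lambda)}$. Lemma 3 thus turns an $L$-flat function into an $L'$-flat one, where $L'=L/(1-\lambda)$ and $L'^3\ge L^3+3c_0$. So $V_1$ is $L$-flat for some $L\ge(3c_0n)^{1/3}$. Finally, $\Phi_L(s)\le2(s+2)/L$. ∎

It remains to round menus to the grid. Rounding down can leave small demands unserved, while rounding up can push an agent to a much smaller package. The next construction avoids both problems.

**Lemma 4.** *For every menu $X$ with rule $x$ and every $r>0$, there is a grid menu whose rule $y$ satisfies the following for all $d\in[0,1]$.*

1. *Either $y(d)\le x(d+\epsilon)+\epsilon$, or $d\le y(d)\le r$.*
2. *If $y(d)<\min\{x(d),d\}$, then $y(d)+\epsilon>\max\{d,r\wedge1\}$, and hence $\beta(y(d),d)\ge1-\epsilon/(r\wedge1)$.*

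*Proof.* Replace each $z\in X$ by the interval $I(z)=[z-\epsilon/\alpha_i,\,z+\epsilon]\cap[0,1]$. Call the resulting menu $\tilde X$ and its rule $\tilde x$.

For $d\in[0,1]$, the best point of $I(z)$ is the one nearest to $d$, and its utility is $\min\{d,u(z,d)+\epsilon\}$. So $\tilde x(d)$ is the point of $I(x(d))$ nearest to $d$. In particular,
$$\min\{d,x(d)+\epsilon\}\le\tilde x(d)\le x(d)+\epsilon.\tag{16}$$
The upper bound also holds for $d>1$, when both rules select their largest point.

Round every point of $\tilde X$ down to the grid, obtaining $Y_0$ with rule $y_0$. By Lemma 2,
$$\tilde x(d)-\epsilon<y_0(d)\le x(d+\epsilon)+\epsilon.$$
Now delete all points of $Y_0\cap[0,r]$ except the largest, and let $y$ be the resulting rule. A type whose choice was deleted lies below that largest point and selects it. This proves part 1.

For part 2, suppose $y=y(d)<\min\{x(d),d\}$. Then $y=y_0(d)$, so
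$$\tilde x(d)<y+\epsilon<x(d)+\epsilon.$$
By (16), $d<y+\epsilon$. If $y+\epsilon\le1$, then $y+\epsilon$ belongs to $I(x(d))$ and hence to $Y_0$. Since $y$ was not deleted, $y+\epsilon>r$. In all cases, $\beta(y,d)\ge y/(y+\epsilon)\ge1-\epsilon/(r\wedge1)$. ∎

*Proof of Theorem 2.* We show that, for all real $b$ and $s$,
$$V_i^\epsilon(b+s)\ge V_i(b)-\sqrt\epsilon-e^{6k\eta-s}.\tag{17}$$
For $i=n+1$, this follows from monotonicity if $s\ge0$ and is trivial otherwise.

At stage $i$, apply Lemma 4 to any menu, with $r=\sqrt\epsilon$. Part 2 gives $\beta(y,d)\ge\beta(x,d)-\sqrt\epsilon$. Part 1 and (3) give
$$\mathbb E(y-x)^+\le\epsilon+\eta+\bar fr^2\le3\eta,$$
so $\mathbb Ee^{y-x}\le1+2\,\mathbb E(y-x)^+\le e^{6\eta}$. By induction,
$$V_{i+1}^\epsilon(b+s-y)\ge V_{i+1}(b-x)-\sqrt\epsilon-e^{6(k-1)\eta-s+y-x}.$$
Taking the minimum with the fill rate, and then expectations, proves (17).

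Set $s=6n\eta+\ln n$ and $b=B-s$. Proposition 1 yields
$$V_1(B)-V_1^\epsilon(B)\le600\bar f^{4/3}(6n\eta+\ln n+2)n^{-1/3}+\sqrt\epsilon+1/n.$$
Since $\sqrt\epsilon\le n^{2/3}\epsilon+n^{-2/3}$, the theorem follows. ∎

The grid has at most $2/\epsilon$ levels, so Theorems 1 and 2 match.

**Corollary 1.** *Fix $\alpha>0$ and $\bar f\ge f_0(\alpha)$. There is a constant $C'$ such that*
$$\mathcal E(n,\epsilon)=\Theta(\min\{1,n^{2/3}\epsilon\}),$$
*uniformly over $n\ge2$ and $\epsilon\in(0,1]$ with $n\epsilon\ge C'\ln n$.*

**Remark 1.** The dependence on $n$ comes from incentives. Suppose that agents are truthful and $1/\epsilon$ is an integer. The optimal value $U$ is concave on $[0,\infty)$, since each stage maximizes a function jointly concave in allocation and budget (compare Gao et al. 2026, Lemma 2). Rounding all allocations up shows that the grid loses at most
$$U(B)-U((B-n\epsilon)^+)\le U(n\epsilon).$$
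With budget $n\epsilon$, some agent receives at most $\epsilon$ on average, and the objective is at most that agent's expected fill rate. By (4), the loss is at most $2\sqrt{\bar f\epsilon}$ for every $n$.

## 5. The Exact Rate for a Fixed Horizon

We next turn to grids that are fine relative to the horizon. Let $\Lambda(y)=2+\ln^+y$. A superscript $(n)$ denotes $n$-fold iteration.

**Theorem 3.** *For every instance with densities at most $\bar f$, every $\epsilon\in(0,1]$, and every $B\in\epsilon\mathbb N$,*
$$V_1(B)-V_1^\epsilon(B)\le\bar f\epsilon\left[(n-1)\,\Lambda^{(n)}\!\left(\frac1{\bar f\epsilon}\right)+3n\right].$$
*Moreover, for fixed $n\ge2$, $\alpha>0$, and $\bar f\ge1$,*
$$\mathcal E(n,\epsilon)\sim(n-1)\,\bar f\epsilon\,\ln^{(n)}(1/\epsilon)\qquad\text{as }\epsilon\to0.$$

The proof uses two lemmas. The first shows that each agent applies one more logarithm to the slope of the value function.

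**Lemma 5.** *For $i\le n$, real $b$, and $\delta>0$,*
$$V_i(b)-V_i(b-\delta)\le\bar f\delta\,\Lambda^{(k)}(1/(\bar f\delta)).$$
*In particular, $V_i$ is continuous.*

*Proof.* Since $V_n(b)=\mathbb E\min\{1,b^+/d_n\}$, the case $i=n$ follows from (5). For $i<n$, let $\omega$ be the bound for $V_{i+1}$, and put $w(x)=V_{i+1}(b-x)$. This function is continuous and nonincreasing. With $z=\delta/\omega$, there is therefore a point $x^\circ\ge0$ satisfying $x^\circ=zw(x^\circ+\delta)$. Define
$$\pi(x)=\min\{x,\max\{x^\circ,x-\delta\}\}.$$
Writing $\pi=\pi(x)$, we claim that
$$\min\{\pi/d,\,w(\pi+\delta)\}\ge\min\{x/d,\,w(x)\}-\min\{\omega,\delta/d\}.\tag{18}$$

If $d\le z$, the last minimum is $\omega$, and $w(\pi+\delta)\ge w(x)-\omega$. This suffices when $\pi=x$. Otherwise $\pi\ge x^\circ$, so $\pi/d\ge x^\circ/z\ge w(\pi+\delta)$, and it suffices again.

If $d>z$, the last minimum is $\delta/d$, and $\pi/d\ge x/d-\delta/d$. This suffices when $\pi=x-\delta$. Otherwise $\pi\le x^\circ$, so $w(\pi+\delta)\ge x^\circ/z\ge\pi/d$. This proves (18).

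Given a menu $X$ at budget $b$, offer $\pi(X)$ at budget $b-\delta$. Let $g(d)=w(\pi(x(d))+\delta)$. By Lemma 2, the new payoff is at least $\min\{\pi(x(d))/d,\,g(d+\delta)\}$. By (3), (18), and (5), the expected loss is at most
$$\bar f\delta+\mathbb E\min\{\omega,\delta/d\}\le\bar f\delta\,\Lambda(\omega/(\bar f\delta)).$$
This completes the induction. ∎

The second lemma shows that a little extra budget almost compensates for the grid.

**Lemma 6.** *For $i\le n$ and $b\in\epsilon\mathbb Z$, we have $V_i^\epsilon(b)\ge V_i(b-(k-1)\epsilon)-3k\eta$.*

*Proof.* We may assume $b\ge0$. For $i=n$, offer only the largest grid level not exceeding $b\wedge1$. This is optimal for every type $d\le1-\epsilon$, so the loss is at most $\eta$.

For $i<n$, put $w(x)=V_{i+1}(b-(k-1)\epsilon-x)$. By induction, every grid allocation $y$ satisfies
$$V_{i+1}^\epsilon(b-y)\ge w(y-\epsilon)-3(k-1)\eta.$$
The function $w$ is continuous and eventually zero, so some $r\ge\epsilon$ satisfies $w(r-\epsilon)=1-\epsilon/r$. Apply Lemma 4 with this $r$ to any menu. We compare $\min\{\beta(y,d),w(y-\epsilon)\}$ with $\min\{\beta(x,d),w(x)\}$ in three groups of types.

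- Types with $d\le y(d)\le r$ have probability at most $\bar fr$, and each loses at most $\epsilon/r$.
- Types with $d>1-\epsilon$ have probability at most $\eta$.
- For every other type, $w(y-\epsilon)\ge w(x(d+\epsilon))$. If its fill rate has fallen, then $y+\epsilon<1$, so part 2 of Lemma 4 gives $r<1$ and $x>y>r-\epsilon$. In that case $\beta(y,d)\ge1-\epsilon/r\ge w(x)$. The type therefore loses at most $w(x(d))-w(x(d+\epsilon))$.

Each group contributes at most $\eta$ in expectation, the last by (3). ∎

*Proof of Theorem 3.* The first bound follows from Lemma 6 and $n-1$ applications of Lemma 5. For fixed $n$, we have $\Lambda^{(n)}(y)=\ln^{(n)}y+O(1)$ as $y\to\infty$. This gives the asymptotic upper bound.

For the lower bound, let every demand be uniform on $[0,1/\bar f]$. A grid allocation either has fill rate zero or uses at least $\epsilon$. By induction, $V_i^\epsilon(b)=0$ for $b<k\epsilon$.

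On the other hand, we claim that
$$V_i(b)\ge(1-o(1))\,\bar fb\ln^{(k)}(1/b)\qquad\text{as }b\downarrow0.$$
For $i=n$, this is the equality case of (5). For $i<n$, fix $t\in(0,1)$ and offer the single level $(1-t)b$. For small $b$, the same equality and the induction hypothesis give
$$V_i(b)\ge\bar f(1-t)b\,\ln\frac{V_{i+1}(tb)}{\bar f(1-t)b}\ge(1-t-o(1))\,\bar fb\ln^{(k)}(1/b).$$
Letting $t\downarrow0$ proves the claim. Taking $B=(n-1)\epsilon$ completes the proof. ∎

Since $\Lambda^{(n)}(y)\le\max\{4,\Lambda(y)\}$, the loss is $O(n\bar f\epsilon\ln(e/\epsilon))$. SSI's algorithm takes $O(n(B/\epsilon)^4)$ time when interval payoffs can be evaluated in constant time (their Proposition 3). Under that assumption, it therefore reaches additive accuracy $\delta$ in time polynomial in $n$, $B$, $\bar f$, and $1/\delta$.

**Corollary 2.** *Fix $\alpha>0$ and $\bar f\ge f_0(\alpha)$. Along any sequence of pairs $(n,\epsilon)$ with $\epsilon\to0$, we have $\mathcal E(n,\epsilon)\to0$ if and only if $n^{2/3}\epsilon\to0$.*

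*Proof.* If $n^{2/3}\epsilon\to0$, apply Theorem 3 to the terms with $n\le\epsilon^{-1/2}$ and Theorem 2 to the others. Conversely, suppose that $n^{2/3}\epsilon$ stays bounded away from zero along a subsequence. Then $n\epsilon/\ln n\to\infty$ along it, and Corollary 1 applies. ∎

## 6. Conclusion

Strategic reporting makes standard package sizes more costly as the horizon grows. For a fixed penalty and a sufficiently large density bound, order $n^{2/3}$ levels are necessary and sufficient in the worst case for a fixed small additive accuracy. Tailoring the levels to the instance does not improve this order.

Two questions remain open. The first is the order of $\mathcal E(n,\epsilon)$ when $n$ grows and $n\epsilon=o(\ln n)$, where our bounds do not match. The second concerns the model's restriction that no allocation exceeds $1$. Lemma 1 uses this restriction, and the exponent might be smaller if the planner could deter overreporting with packages larger than any possible demand.
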